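# A Descent Method for Nonsmooth Convex Optimization with Optimal Oracle Complexity under Unknown Anisotropic Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a descent method for convex minimization that solves only linear systems and converges in value for every finite convex function. Suppose in addition that the linearization error of the objective is globally bounded by a sum of $p$ Hölder powers of unknown Euclidean seminorms. Given only a tolerance $\varepsilon$ and a bound $R$ on the distance to a minimizer, the method stops at an $\varepsilon$-optimal point. Its number of oracle calls is bounded by an explicit sum over the eigenvalues of the seminorms. For fixed $p$ and every choice of seminorms and exponents, no deterministic method improves this bound by more than a constant factor, even if it knows them. For example, an $L$-smooth convex function plus a $G$-Lipschitz convex function of an unknown $k$-dimensional projection is minimized in $O(1+k\log(1+G^2R^2/(k\varepsilon^2))+R\sqrt{L/\varepsilon})$ calls, in any dimension. The constants are very large, and the results are theoretical.

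**Keywords:** Nonsmooth convex optimization; Cutting planes; Interior point methods; Variable metric; Oracle complexity

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{P}$$

where $f:\mathbb R^n\to\mathbb R$ is convex. An oracle call at $x$ returns $f(x)$ and an arbitrary $g\in\partial f(x)$. Arithmetic is exact, and the starting point is the origin.

Herskovits, Freire and Tanaka [1] treat (P) in the epigraph form

$$\min\{z:\ f(x)\le z\}.\tag{EP}$$

Their algorithm FD_NS combines cutting planes with the interior point method FDIPA [2], and so avoids quadratic programming. Its convergence theorem states that accumulation points are optimal. The theorem assumes uniformly bounded metrics and multipliers and uniformly nonsingular linear systems, and its proof uses bounded level sets. It gives no rate.

Rates are known for other methods. Universal gradient and level methods attain the optimal dimension-free bounds for Hölder smooth functions and their sums [3, 4, 5]. Volumetric cutting plane methods need about $n\log(1/\varepsilon)$ calls [6, 7, 8]. The closest work to ours is that of Obozov and Gasnikov [9], who join the two regimes. They obtain the optimal order $1+n\log(1+K/n)$, with $K=(GR/\varepsilon)^2$ for $G$-Lipschitz functions and $K=R\sqrt{L/\varepsilon}$ for $L$-smooth functions, the class and its constants being known.

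These bounds charge every direction for the worst one. Finer bounds are known for quadratics [10], and for functions with a Lipschitz Hessian whose spectrum decays [11]. There are also results for a known splitting into a small nonsmooth block and a large smooth block [12], for functions with few smooth pieces [13], and on dimension-adaptive certificates [14].

Here the regularity may depend on the direction, and nothing about it is given to the method. For a positive semidefinite matrix $M$, write $\|d\|_M=(d^TMd)^{1/2}$ and let $\mu_1(M)\ge\dots\ge\mu_n(M)$ be its eigenvalues. We consider the condition

$$f(x+d)\le f(x)+g^Td+\sum_{j=1}^p\|d\|_{M_j}^{1+\nu_j}\qquad\text{for all }x,d\in\mathbb R^n,\ g\in\partial f(x),\tag{1}$$

with $M_j\succeq0$ and $\nu_j\in[0,1]$. A term with $\nu_j=0$ allows kinks, and a term with $\nu_j=1$ allows curvature. With $\log_+=\max\{0,\log\}$, put

$$S(M,\nu)=\sum_{i=1}^n\log_+\frac{\alpha_i}{i^{\omega}},\qquad \alpha_i=\frac{\mu_i(M)R^2}{\varepsilon^{2/(1+\nu)}},\qquad \omega=\frac{1+3\nu}{1+\nu}\in[1,2].\tag{2}$$

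We prove three results.

- With a fixed schedule of parameters, the values of our method decrease to $\inf f$ for every convex $f$. None of the further assumptions of [1] is needed (Theorem 4.7).
- Under (1), given only $\varepsilon$ and $R$, the method stops after $O\big(p\,(p+\sum_jS(M_j,\nu_j))\big)$ calls. Its output is within $\varepsilon$ of the least value of $f$ on the ball of radius $R$ (Theorem 4.6).
- For every choice of the $M_j$ and $\nu_j$, each deterministic method needs $\Omega(1+\max_jS(M_j,\nu_j))$ calls (Theorem 5.2).

For fixed $p$ the two bounds have the same order. The two rates of [9] quoted above are the cases $p=1$, $M_1$ a multiple of $I$, and $\nu_1\in\{0,1\}$. When the eigenvalues decay, the gain over them can be a power of $1/\varepsilon$. Our method is not FD_NS, and we use none of the lemmas of [1].

Several ingredients are borrowed. The barrier in Section 2 comes from [6, 7], and its normalization and determinant comparison follow [9]. Volumetric centers were coupled with gradient steps in [15, 9]; in particular, [9] queries between the center and the incumbent, as we do. Treating kinks as inexact curvature is due to [16, 3]. Our metric update is the positive term of the BFGS formula, analyzed through its determinant in the spirit of [17]. The lower bound adapts the resisting oracle of [18] and the nested cubes, guards and smoothing of [9]. What is new, to our knowledge, is the learning of an unknown metric at a cost within the optimal bound, the resulting stopping test, and the matching bounds for every spectrum.

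Section 2 describes the interior point procedure and Section 3 the complete method. Convergence and complexity are analyzed in Section 4. Section 5 contains the lower bound and a comparison, and Section 6 concludes.

## 2 The interior point centering algorithm

Fix $\kappa=1/100$ and $\lambda>0$. A *cut* is an affine function

$$s_i(w)=\rho_i+r_i+g_i^T(c_i-w),\qquad g_i\ne0,\quad\rho_i>0,\quad r_i\ge0.$$

On the open polyhedron where all current cuts are positive, define

$$H(w)=\lambda I+\sum_i\frac{g_ig_i^T}{s_i(w)^2},\qquad \Phi(w)=\frac{\kappa\lambda}2\|w\|^2-\kappa\sum_i\log\frac{s_i(w)}{s_i(c_i)}+\frac12\log\det\frac{H(w)}\lambda .$$

Let $\sigma_i=g_i^TH^{-1}g_i/s_i^2$. The search direction solves

$$Hd=-\nabla\Phi=-\kappa\lambda w-\sum_i(\kappa+\sigma_i)\frac{g_i}{s_i},\tag{3}$$

and we put $\gamma(w)=\|d\|_H=\|\nabla\Phi\|_{H^{-1}}$. The matrix $H$ is that of the FDIPA systems after elimination of the multipliers, with multiplier estimates $1/s_i$.

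The procedure keeps a list of cuts and a center $c$. Initially the list is empty and $c=0$.

**Procedure CUT$(g,r)$.**

i) Compute $\rho=\|g\|_{H(c)^{-1}}/\kappa$ and append the cut $s(w)=\rho+r+g^T(c-w)$.

ii) While $\gamma(c)>\kappa^2$, solve (3) at $c$ and set $c:=c+d/(8\max\{1,\gamma(c)\})$.

**Lemma 2.1.** *The function $\Phi$ is convex. If $\|d\|_{H(w)}\le1/4$, then $w+d$ lies in its domain and*

$$\frac\kappa4\|d\|_{H(w)}^2\le\Phi(w+d)-\Phi(w)-\nabla\Phi(w)^Td\le4\|d\|_{H(w)}^2.\tag{4}$$

*If $\gamma(w)\le\kappa/16$, then $\inf\Phi\ge\Phi(w)-\gamma(w)^2/\kappa$.*

*Proof.* Put $e_i=g_i^Td/s_i$ and $P_{ij}=g_i^TH^{-1}g_j/(s_is_j)$. The second derivative of $\frac12\log\det H$ along $d$ is

$$3\sum_i\sigma_ie_i^2-2\sum_{i,j}P_{ij}^2e_ie_j.$$

Since $0\preceq P\preceq I$, we have $\sum_jP_{ij}^2\le\sigma_i\le1$. Hence $0\le\sum_{i,j}P_{ij}^2e_ie_j\le\sum_i\sigma_ie_i^2$, and therefore $\kappa H\preceq\nabla^2\Phi\preceq(3+\kappa)H$.

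If $\|d\|_H\le1/4$, then $|e_i|\le1/4$. On the segment from $w$ to $w+d$ the matrix $H$ thus stays between $\frac{16}{25}H(w)$ and $\frac{16}9H(w)$. Taylor's formula gives (4).

On this ellipsoid, $\Phi(w+d)-\Phi(w)\ge-\gamma\|d\|_H+\kappa\|d\|_H^2/4\ge-\gamma^2/\kappa$. If $\gamma\le\kappa/16$, the middle expression is nonnegative on the boundary of the ellipsoid. By convexity, $\Phi\ge\Phi(w)$ outside it. □

**Proposition 2.2.** *Each call of CUT takes at most $256/\kappa$ steps. After $N$ calls, let $u$ satisfy $m_i:=r_i+g_i^T(c_i-u)>0$ for all $i$. Then*

$$\frac{\kappa^2N}4\le\frac{\kappa\lambda}2\|u\|^2+\kappa\sum_{i=1}^N\frac{r_i^2}{m_i^2}+\frac12\log\det\Big(I+\frac1\lambda\sum_{i=1}^N\frac{g_ig_i^T}{m_i^2}\Big).\tag{5}$$

*Proof.* Consider one insertion, and mark the new objects with a plus sign. Before it, $\gamma(c)\le\kappa^2$. Let $q=\rho/(\rho+r)$ and $\zeta(w)=\|g\|^2_{H(w)^{-1}}/s(w)^2$. Then $\zeta(c)=\kappa^2q^2$ and

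$$\Phi^+=\Phi-\kappa\log\big(s/s(c)\big)+\tfrac12\log(1+\zeta).$$

Differentiate at $c$ along a vector $d$ with $\|d\|_{H(c)}=1$. We have $|(\log s)'|\le\kappa$ and $-2H\preceq H'\preceq2H$, so $|(\log\zeta)'|\le4$. The two added terms therefore have derivatives of size at most $\kappa^2$ and $2\kappa^2$. As $H^+\succeq H$, it follows that $\gamma^+(c)\le4\kappa^2\le\kappa/16$. Lemma 2.1 gives

$$\inf\Phi^+\ge\Phi^+(c)-16\kappa^3\ge\inf\Phi+0.49\kappa^2q^2-0.16\kappa^2.\tag{6}$$

By (4), each step in ii) lowers $\Phi^+$ by at least $\kappa^4/16$. The first inequality in (6) then bounds the number of steps by $256/\kappa$.

Initially $\inf\Phi=0$. Sum (6), compare $\inf\Phi$ with $\Phi(u)$, and use $s_i(u)=\rho_i+m_i\ge m_i$. This shows that the sum of the first and last terms on the right of (5) is at least $\sum_iE_i$, where

$$E_i=\kappa\log\frac{\rho_i+m_i}{\rho_i+r_i}+0.49\kappa^2q_i^2-0.16\kappa^2.$$

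It remains to show that $E_i\ge\kappa^2/4-\kappa t^2$, with $t=r_i/m_i$.

If $t\le1/2$, the logarithm is at least $\log(2-q_i)\ge(1-q_i)/2$. Since $\kappa(1-q_i)/2\ge0.49\kappa^2(1-q_i^2)$, we get $E_i\ge0.33\kappa^2$.

If $t>1/2$, the logarithm is at least $-\log_+t\ge-t^2/2$. Then $E_i\ge-\kappa t^2+\kappa/8-0.16\kappa^2$, which suffices. □

## 3 Description of the method for nonsmooth optimization

The method keeps an incumbent $x$, whose value never increases, and queries a point $y$ between $x$ and the center $c$. If $f$ falls quickly from $x$ to $y$, the incumbent moves and the step is lengthened.

Otherwise a variable metric step is tried from $y$. When it fails, the change of subgradient reveals a direction of large curvature or a kink, and the metric $B$ is enlarged in that direction. When it succeeds, either the incumbent improves substantially or the subgradient at $y$ gives a cut with a wide margin. The final size of $B$ serves as a stopping test.

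### 3.1 Algorithm

One *run* depends on a positive integer $N$ and on $\varepsilon,R>0$. We write $\theta_\pm=\max\{0,\pm\theta\}$.

**Parameters.**

$$\lambda=\frac{10^{-3}N}{R^2},\qquad\beta=\frac{10^{-11}\varepsilon N^2}{R^2},\qquad\delta=\frac\varepsilon N,\qquad\Lambda=\frac{\varepsilon N}{2000}.$$

**Data.** An incumbent $x$ with its value. Set $B=\beta I$, $\tau=1$ and $c=0$, with no cuts.

**Step 1) Trial point.** Set $y=x+\tau(c-x)$, and obtain $f(y)$ and $g\in\partial f(y)$. If $g=0$, return the minimizer $y$ and stop altogether. Put $\theta=(f(x)-f(y))/\tau$. If $\theta>\tau\Lambda$, set $\tau:=\min\{1,2\tau\}$ and $x:=y$, and repeat Step 1.

**Step 2) Variable metric step.**

i) Solve $Bd=-g$ and put $\Gamma=g^TB^{-1}g$. If $\Gamma\le\delta$, or if $B$ has already been updated $N$ times, go to Step 3.

ii) Set $y'=y+d$, and obtain $f(y')$ and $g'\in\partial f(y')$. If $f(y')\le f(y)-\Gamma/2$, go to Step 3.

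iii) Put $\pi=(g'-g)^Td$ and $v=(g'-g)/\sqrt\pi$. Set $B:=B+vv^T$ and return to i).

**Step 3) New cut.** Call CUT$(g,\theta_+)$ and set $\tau:=\tau/2$. Replace $x$ by the best point among $x$, $y$ and the points $y'$ just queried. If there are fewer than $N$ cuts, go to Step 1. Otherwise the run ends. □

A run *passes* if its final matrix satisfies

$$\log\det(B/\beta)<2\cdot10^{-5}N.\tag{7}$$

We make runs with $N=1,2,4,\dots$. The first starts from $x=0$, and each later one inherits the incumbent. There are two modes.

- In the *terminating mode*, $\varepsilon$ and $R$ are given, and we stop at the first run that passes.
- In the *endless mode*, each run uses $R=N$ and $\varepsilon=1/N$, and the test is ignored.

A run factors $O(N)$ positive definite matrices and solves no linear or quadratic program.

## 4 Convergence analysis

We first count the calls in a run and estimate the margins of its cuts. Next we show that test (7) certifies the required accuracy for every convex function. We then show that under (1) the test is passed as soon as $N$ has the order of (2). The two theorems follow. A zero subgradient in Step 1 solves (P), so we leave that case aside.

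**Lemma 4.1.** *Every update has $\pi>\Gamma/2>\delta/2$ and multiplies $\det B$ by more than $3/2$. A run makes at most $5N$ oracle calls.*

*Proof.* At an update, convexity gives $g'^Td\ge f(y')-f(y)>-\Gamma/2$, while $g^Td=-\Gamma$. Hence $\pi>\Gamma/2$. The determinant is multiplied by $1+v^TB^{-1}v$, and

$$v^TB^{-1}v\ge\frac{(v^Td)^2}{d^TBd}=\frac\pi\Gamma>\frac12.$$

Step 2 makes at most $N$ calls that lead to an update and at most $N$ others. Step 1 makes $N$ calls that lead to a cut. It doubles $\tau$ at most $N$ times, because $\tau$ starts at $1$, never exceeds $1$, and is halved $N$ times. Finally, a repetition with $\tau=1$ sets $x=c$, after which $\theta=0$. So it occurs at most once per cut. □

**Lemma 4.2.** *On entry to Step 3, every $w\in\mathbb R^n$ satisfies*

$$\theta_++g^T(c-w)\ge f(x)-f(w)+\theta_-.\tag{8}$$

*Proof.* We have $g^T(y-x)\ge f(y)-f(x)=-\tau\theta$ and $c-y=\frac{1-\tau}\tau(y-x)$. Thus $g^T(c-y)\ge-(1-\tau)\theta$. Add the inequality $g^T(y-w)\ge f(x)-\tau\theta-f(w)$. □

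**Lemma 4.3.** *Let $\|u\|\le R$, and suppose that a run ends with $f(x)>f(u)+\varepsilon$. Define $m_i$ as in Proposition 2.2 and put $X=\sum_{i=1}^Ng_ig_i^T/m_i^2$. Then all $m_i$ are positive, and:*

*(a) $\log\det(I+X/\lambda)\ge3\cdot10^{-5}N$;*

*(b) if there were fewer than $N$ updates, the final matrix satisfies $\operatorname{tr}(B^{-1}X)\le505/\varepsilon$.*

*Proof.* Let $\Delta=f(x)-f(u)$, which exceeds $\varepsilon$ throughout the run. When a replacement of $x$ changes $\Delta$ to $\Delta^+$, put

$$J=\frac1{\Delta^+}-\frac1\Delta\ \ge\ \frac{\Delta-\Delta^+}{\Delta^2}.$$

The initial value of $1/\Delta$ plus the sum of all the $J$ is at most $1/\varepsilon$. At each cut, (8) gives

$$m\ge\Delta+\theta_->0.\tag{9}$$

(a) At a cut we have $r=\theta_+\le\tau\Lambda$. Hence $r^2\le\Lambda\tau\theta_+\le\Lambda(\Delta-\Delta^+)$, and $r^2/m^2\le\Lambda J$. The middle term on the right of (5) is therefore at most $\kappa\Lambda/\varepsilon=5\cdot10^{-6}N$. The first term is also at most $5\cdot10^{-6}N$, and the left side equals $2.5\cdot10^{-5}N$. This proves (a).

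(b) We first follow the quantity $Q=\tau/\Delta$, which starts at the initial value of $1/\Delta$. It changes in three ways.

- A replacement of $x$ raises it by at most $J$.
- The halving of $\tau$ in Step 3 lowers it by $Q/2$.
- A doubling of $\tau$ in Step 1 raises it by $Q$. The replacement that follows lowers $\Delta$ by $\tau\theta>\tau^2\Lambda$, where $\tau$ is the value before doubling. So $J\ge\Lambda Q^2$, and $Q\le1/(4\Lambda)+\Lambda Q^2\le1/(4\Lambda)+J$.

There are at most $N$ doublings, and $Q$ stays positive. Consequently

$$\frac12\sum_{\text{cuts}}\frac\tau\Delta\le\frac2\varepsilon+\frac N{4\Lambda}=\frac{502}\varepsilon,\tag{10}$$

where $\tau$ and $\Delta$ are taken on entry to Step 3.

Now consider the last value of $\Gamma$ before a cut. If $\Gamma\le\delta$, then $\Gamma/m^2\le1/(\varepsilon N)$. Otherwise the test in Step 2 ii) succeeded, and

$$\Gamma/2\le f(y)-f(y')\le\tau\theta_-+\Delta-\Delta^+.$$

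By (9), $m^2\ge4\Delta\theta_-$ and $m^2\ge\Delta^2$. Hence $\Gamma/m^2\le\tau/(2\Delta)+2J$.

Since $B$ only increases, the final matrix satisfies $g^TB^{-1}g\le\Gamma$. Summing over the cuts and using (10) gives $\operatorname{tr}(B^{-1}X)\le(1+502+2)/\varepsilon$. □

**Proposition 4.4.** *For any convex $f$, a run that passes ends with $f(x)\le\min_{\|u\|\le R}f(u)+\varepsilon$.*

*Proof.* By Lemma 4.1, a run that passes has fewer than $N$ updates. Suppose the conclusion fails for some $u$. Since $I\preceq B/\beta$, Lemma 4.3 gives

$$3\cdot10^{-5}N\le\log\det\Big(\frac B\beta+\frac X\lambda\Big)\le\log\det\frac B\beta+\frac\beta\lambda\operatorname{tr}(B^{-1}X)\le\log\det\frac B\beta+5.05\cdot10^{-6}N.$$

This contradicts (7). □

**Proposition 4.5.** *There is an absolute constant $C_0$ such that, under (1), every run with*

$$N\ge C_0\,p\Big(p+\sum_jS(M_j,\nu_j)\Big)$$

*passes.*

*Proof.* Let $\eta=\delta/p$. For $t\ge0$ and $\nu\in[0,1]$ we have $t^{1+\nu}\le\eta+\eta^{-(1-\nu)/(1+\nu)}t^2$, as one sees by separating the cases $t^{1+\nu}\le\eta$ and $t^{1+\nu}>\eta$. Thus the sum in (1) is at most $\delta+\|d\|_A^2$, where

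$$A=\sum_j\eta^{-(1-\nu_j)/(1+\nu_j)}M_j.$$

At an update, every $w$ satisfies

$$f(y')+g'^T(w-d)\le f(y+w)\le f(y)+g^Tw+\|w\|_A^2+\delta.$$

Using $f(y)-f(y')\le-g^Td$ and $\delta<2\pi$, we obtain $(g'-g)^Tw\le3\pi+\|w\|_A^2$. Rescaling $w$ gives $((g'-g)^Tw)^2\le12\pi\|w\|_A^2$. In other words,

$$vv^T\preceq12A.\tag{11}$$

The update vectors span a subspace of dimension at most $N$. Work in this subspace, and let a bar denote compression to it. Put $K=1.2\cdot10^6$. By (11), $v^T(\beta I+K\bar A)^{-1}v\le12/K=10^{-5}$. Therefore

$$\log\det\frac B\beta\le\log\det\Big(I+\frac{K\bar A}\beta+\frac1\beta\sum vv^T\Big)\le\log\det\Big(I+\frac{K\bar A}\beta\Big)+10^{-5}N.$$

For $Y,Z\succeq0$ we have $\det(I+Y+Z)\le\det(I+Y)\det(I+Z)$. Apply this to the $p$ terms of $\bar A$, use eigenvalue interlacing, and substitute the values of $\eta$ and $\beta$. In the notation of (2), the term with data $(M,\nu)$ contributes at most

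$$\sum_{i\le\min\{N,n\}}\log\Big(1+\frac{C_1\alpha_i}{N^\omega}\Big),\qquad C_1=10^{11}Kp.\tag{12}$$

Let $S=S(M,\nu)$ and $k=\lfloor S\rfloor+1$, and assume $N\ge C_1k$. For $i\le k$ we have $C_1/N^\omega\le1/i^\omega$, so these terms of (12) add up to at most $S+k$.

If $k\le n$, then $\alpha_k<ek^\omega$, since otherwise each of the first $k$ terms of $S$ would be at least $1$. Each term of (12) with $i>k$ is thus at most $eC_1(k/N)^\omega\le eC_1k/N$. Altogether, (12) is at most $5C_1k$.

Hence, for $N$ as in the statement and $C_0$ large enough,

$$\log\det(B/\beta)\le10^{-5}N+5C_1\Big(p+\sum_jS(M_j,\nu_j)\Big)<2\cdot10^{-5}N.\qquad\square$$

**Theorem 4.6.** *Let $f$ be convex and satisfy (1). In the terminating mode the method uses only $\varepsilon$ and $R$. It stops after at most*

$$C\,p\Big(p+\sum_{j=1}^pS(M_j,\nu_j)\Big)$$

*oracle calls, where $C$ is an absolute constant. Its output satisfies $f(x)\le\min_{\|u\|\le R}f(u)+\varepsilon$.*

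*Proof.* By Proposition 4.5, the last value of $N$ is at most twice the threshold given there. By Lemma 4.1, all runs together make at most $10N+1$ calls. Proposition 4.4 gives the accuracy. □

**Theorem 4.7.** *Let $f:\mathbb R^n\to\mathbb R$ be any convex function. In the endless mode, either the method finds a minimizer, or the successive incumbents $x^k$ have nonincreasing values that tend to $\inf f$. In the latter case every accumulation point solves (P).*

*Proof.* Fix $u$, and let $G\ge1$ be a Lipschitz constant of $f$ on the unit ball around $u$. Take a run with $N\ge\|u\|$, and suppose it ends with $f(x)>f(u)+\varepsilon$.

For each cut, apply (8) at $w=u+(\varepsilon/G)\,g/\|g\|$. Since $f(w)\le f(u)+\varepsilon<f(x)$, we get $m\ge\varepsilon\|g\|/G$. Thus $\operatorname{tr}X\le NG^2/\varepsilon^2$. Lemma 4.3(a) and the inequality of the means give

$$3\cdot10^{-5}N\le n\log\Big(1+\frac{1000\,G^2R^2}{n\varepsilon^2}\Big).$$

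With $R=N$ and $\varepsilon=1/N$, this is false for large $N$. So $\lim f(x^k)\le f(u)$ for every $u$. The last assertion follows by continuity. □

Setting $z^k=f(x^k)+2^{-k}$ gives, as in [1], strictly feasible points of (EP) with strictly decreasing objective.

## 5 Lower bound and comparison

In this section the output of a method counts as a query.

**Lemma 5.1.** *Let $k\le n$, let $L_1,\dots,L_k$ be nonnegative integers, and put*

$$\|d\|_*^2=\frac k{R^2}\sum_{i:\,L_i\ge1}4096^{L_i}d_i^2.$$

*For every deterministic method there is a differentiable convex $f$, with minimum $0$ attained in the ball of radius $R$, such that $f\ge2\varepsilon$ at the first $\sum_iL_i$ queries and*

$$f(x+d)-f(x)-\nabla f(x)^Td\le\varepsilon\min\{\|d\|_*,\,k\|d\|_*^2\}\qquad\text{for all }x,d.\tag{13}$$

*Proof.* **The family.** Coordinate $i$ has levels $\ell=L_i-1,\dots,0$. Put

$$v_\ell=16\varepsilon\,64^\ell,\qquad r_{i,\ell}=\frac R{\sqrt k}\,4^{\ell+1-L_i}.$$

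Signs $u_{i,\ell}=\pm1$ and offsets $b_{i,\ell}\in(1/8,1/4]$ will be chosen below. Define

$$c_{i,L_i-1}=0,\qquad c_{i,\ell-1}=c_{i,\ell}-\tfrac12u_{i,\ell}r_{i,\ell},\qquad t_{i,\ell}(x)=\frac{x_i-c_{i,\ell}}{r_{i,\ell}}.$$

Each pair $(i,\ell)$ carries three affine pieces: two *guards* $2v_\ell(\pm t_{i,\ell}-1)$ and one *hidden piece* $v_\ell(u_{i,\ell}t_{i,\ell}+b_{i,\ell})$. Each has weight $v_\ell/(8k)$. List all pieces as $h_a$, with weights $w_a$, and set

$$f(x)=\max\Big\{\sum_a\xi_ah_a(x)-\frac12\sum_aw_a\xi_a^2:\ \xi\ge0,\ \sum_a\xi_a\le1\Big\}.\tag{14}$$

This function is convex and nonnegative. Let $x^*_i=c_{i,-1}$ for $i\le k$, and let the other coordinates of $x^*$ be zero. Summing geometric series gives $\|x^*\|\le R$, $|t_{i,\ell}(x^*)|\le2/3$ and $u_{i,\ell}t_{i,\ell}(x^*)\le-1/3$. All pieces are therefore negative at $x^*$, and $f(x^*)=0$.

**Regularity.** A piece of coordinate $i$ has slope at most $\frac\varepsilon2\,64^{L_i}\sqrt k/R$ in absolute value. So $f$ is $(\varepsilon/2)$-Lipschitz for $\|\cdot\|_*$, which gives the first bound in (13).

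Let $\xi$ be the maximizer at $x$. Strong concavity in (14) gives

$$f(x+d)\le f(x)+\sum_a\xi_a\nabla h_a^Td+\frac12\sum_a\frac{(\nabla h_a^Td)^2}{w_a}.$$

Hence $f$ is differentiable, with gradient $\sum_a\xi_a\nabla h_a$. The last term equals $36k\sum_{i,\ell}v_\ell d_i^2/r_{i,\ell}^2$. Since $\sum_\ell v_\ell/r_{i,\ell}^2\le\frac\varepsilon3\,64^{L_i}k/R^2$, it is at most $k\varepsilon\|d\|_*^2$.

**Two observations.** First, if $h_a(x)\le h_{a'}(x)-w_{a'}$, then $\xi_a=0$. Otherwise, moving mass from $a$ to $a'$ would increase (14). We say that $a'$ *screens* $a$.

Second, for $j\ge1$ we have $|t_{i,\ell-j}|\le4^j(|t_{i,\ell}|+2/3)$. Consequently every piece of coordinate $i$ at a level below $\ell$ is at most

$$v_\ell(|t_{i,\ell}|+1)/8.\tag{15}$$

**The adversary.** Process the levels from the highest to the lowest. At the start of level $\ell$, the coordinates with $L_i>\ell$ are *open*. Let $x$ be the $j$-th query of this level. Choose an open $i$ that maximizes $|t_{i,\ell}(x)|$, and call the maximum $T$. Fix $u_{i,\ell}$ so that $u_{i,\ell}t_{i,\ell}(x)=T$, put $b_{i,\ell}=1/4-(j-1)/(8k)$, and close $i$. The level ends when no coordinate is open.

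The value at $x$ of the piece just fixed, minus its weight, is

$$W=v_\ell\big(T+1/4-j/(8k)\big)\ge v_\ell(T+1/8).$$

We check that every piece not yet determined is screened at $x$ by a determined one, whatever the later choices are.

- The remaining hidden pieces of level $\ell$ will have offsets at most $1/4-j/(8k)$. They are therefore at most $W$.
- For a coordinate that was open at this query, the pieces below level $\ell$ are at most $W$, by (15).
- For any other coordinate $i'$ with undetermined pieces, let $\ell'<\ell$ be its highest level whose sign is not fixed, and put $t=t_{i',\ell'}(x)$. Its guards at level $\ell'$ are determined. By (15), its undetermined pieces are at most $v_{\ell'}(|t|+1)$. If $|t|\le4$, this is at most $5v_\ell/64\le W$. If $|t|>4$, it is at most $v_{\ell'}(2|t|-2-1/(8k))$, so a guard screens them.

Thus $f(x)$ and $\nabla f(x)$ depend only on the determined pieces, and the adversary can answer consistently with the final function. Moreover $f(x)\ge W\ge2\varepsilon$. The process lasts $\sum_iL_i$ queries. □

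**Theorem 5.2.** *Fix $M_j$, $\nu_j$, $R$ and $\varepsilon$. Suppose a deterministic method, which may depend on these data, queries an $\varepsilon$-optimal point within $N$ calls for every convex $f$ that satisfies (1) and has a minimizer of norm at most $R$. Then*

$$N\ge\max\Big\{1,\ 2\cdot10^{-5}\max_jS(M_j,\nu_j)\Big\}.$$

*Proof.* Fix one pair $(M,\nu)$ and use an eigenbasis of $M$ as coordinates. For $k\le n$ and $i\le k$, put

$$L_i(k)=\left\lfloor\frac{\log_+(\alpha_i/k^\omega)}{\log4096}\right\rfloor.$$

The right side of (13) is at most $\varepsilon k^\nu\|d\|_*^{1+\nu}$. For this choice of the $L_i$, that is at most $\|d\|_M^{1+\nu}$. So the function of Lemma 5.1 satisfies (1), and

$$\sum_{i\le k}L_i(k)<N\qquad\text{for every }k\le n.\tag{16}$$

If $N\le n$, taking $k=N$ in (16) gives $L_N(N)=0$, that is, $\alpha_N<4096N^\omega$. The terms of $S(M,\nu)$ with $i\ge4096N$ then vanish.

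In all cases we may therefore stop the sum at $k=\min\{n,4096N\}$. Using $\sum_{i\le k}\log(k/i)\le k$, $\log4096<9$ and (16), we obtain

$$S(M,\nu)\le\sum_{i\le k}\log_+\frac{\alpha_i}{k^\omega}+2k\le9(N+k)+2k\le5\cdot10^4N.\qquad\square$$

Two evaluations of (2) cover the usual examples.

If $M$ has $k$ equal nonzero eigenvalues, then $S=\omega\sum_{i\le k}\log_+(K/i)$ with $K=\alpha_1^{1/\omega}$. So $1+S$ has the order $1+k\log(1+K/k)$. The example in the abstract follows by taking $M_1=4G^2\Pi$, $\nu_1=0$, $M_2=\frac L2I$ and $\nu_2=1$, where $\Pi$ is the unknown orthogonal projection.

If $\mu_i=\mu_1i^{-a}$ with $a\ge0$, then $S=(\omega+a)\sum_i\log_+(K/i)$ with $K=\alpha_1^{1/(\omega+a)}$. So $1+S$ has the order $1+K$ when $n\ge K$.

Table 1 compares orders for $R=1$, fixed $a$ and small $\varepsilon$. The dimension is taken so large that bounds depending on $n$ give no improvement. By Theorem 5.2, the last column is optimal among deterministic methods.

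**Table 1: Number of oracle calls**

| Condition (1) | Bound from the largest eigenvalues [3, 4, 5] | Present method |
|---|---|---|
| Kinks in $k$ unknown directions, plus a smooth term | $G^2/\varepsilon^2+\sqrt{L/\varepsilon}$ | $k\log\big(1+\frac{G^2}{k\varepsilon^2}\big)+\sqrt{L/\varepsilon}$ |
| $\nu=0$, $\mu_i=i^{-a}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2/(1+a)}$ |
| $\nu=1$, $\mu_i=i^{-a}$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/(2+a)}$ |
| $\nu=1$, $\mu_i=e^{-i}$ | $\varepsilon^{-1/2}$ | $\log^2(1/\varepsilon)$ |

## 6 Conclusions

A descent method based on cutting planes and linear systems converges for every finite convex function, with no assumption on level sets or on the conditioning of its systems. Given $\varepsilon$ and $R$, the same scheme certifies its own accuracy. For a fixed number of terms in (1), it attains the optimal deterministic complexity of every such class without being told which class applies.

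The result has limits. Condition (1) is global, with matrices that do not vary with $x$. The lower bound does not cover randomized methods. The method stores all cuts of a run, and its arithmetic cost per call exceeds the $O(n^2)$ of [9]. Its constants are far too large for practical use, and no numerical experiments were made.
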